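# Tempered Overfitting of Minimum Description Length via Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Manoj and Srebro on tempered overfitting of the shortest interpolating program. Both follow from a greedy covering and the classical Occam bound, which we apply once directly and once conditionally on the label noise.

## 1 Introduction

We study the rule $\mathsf{MDL}(S)$, whose output is a shortest program that makes no mistake on the training set $S$. If a short program produces the labels, Occam's razor [BEHW87] explains why this rule generalizes. If the labels are noisy, the rule has to store the noise, and its output grows linearly with the sample. Manoj and Srebro [MS23] showed that the resulting overfitting is *tempered*, in the terminology of [MSA+22]. When some program has error $\alpha<1/2$, the limiting expected error of $\mathsf{MDL}$ is at most $1-2^{-H(\alpha)}<1/2$. When the errors of that program are independent label flips, the limit is exactly $2\alpha(1-\alpha)$.

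The exact limit is the harder of the two results, since it bounds the error from both sides. Its proof in [MS23] splits the mutual information between the sample and the output across examples, and then between instances and labels. The instance part is estimated by a variational bound with a specially designed proposal distribution, and a refined Pinsker inequality converts the estimate into an error bound. Harel et al. [HHV+24] extend this method to neural networks. Later work on regularized MDL and its PAC-Bayes analogue [ZS25, ZOS26] gives agnostic guarantees for different learning rules. *Is this machinery needed, or does Occam's razor already give the exact limit?*

We show that Occam's razor suffices, **provided that we first condition on the noise**. Suppose we know which $k$ of the $m$ labels were flipped. A fixed program that disagrees with the clean predictor at rate $q$ then interpolates with probability exactly
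$$q^k(1-q)^{m-k}.$$
This is at most $2^{-mH(k/m)}$, and it is exponentially smaller unless $q\approx k/m$. Only about $2^{mH(k/m)}$ programs are short enough to be returned by $\mathsf{MDL}$. So the returned program should have $q\approx k/m$, which gives the limit. Made precise, this argument recovers the finite sample rates of [MS23]. It also shows that the error concentrates, whereas their theorem locates its mean.

We keep two ideas from [MS23]: treating program length and generalization separately, and correcting a reference predictor by a function that imitates biased coin flips. Section 3 obtains the correction by greedy covering. Section 4 proves the Occam bound and applies it twice. The only outside facts the two proofs use are the inequalities of Kraft, Jensen and Cauchy–Schwarz.

**Notation.** Logarithms are binary, $\oplus$ is addition modulo 2, and $0^0=1$. The binary entropy $H$ is the concave function on $[0,1]$ given by $2^{-H(\alpha)}=\alpha^\alpha(1-\alpha)^{1-\alpha}$. A $\mathsf{Ber}(\alpha)$ bit equals 1 with probability $\alpha$. The first $b$ bits of $x$ are written $x[:b]$.

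## 2 Formal Setup and Main Results

The setting is that of [MS23]. The sample $S=((x_i,y_i))_{i=1}^m$ consists of independent draws from a distribution $\mathcal D$ on $\{0,1\}^{\mathbb N}\times\{0,1\}$. We assume that two independent draws almost surely do not give opposite labels to the same instance.

A predictor $h$ is a program that maps instances to bits. It has length $|h|$, population error $L(h)=\Pr_{\mathcal D}[h(X)\ne Y]$, and training error $L_S(h)$. It *interpolates* $S$ if $L_S(h)=0$. The rule $\mathsf{MDL}$ returns a shortest interpolating program, with ties broken in a fixed order.

Programs are written in a universal prefix-free language, and constants depend only on this language. As in [MS23], two of its properties are used.

- Kraft's inequality holds: $\sum_u 2^{-|u|}\le 1$.
- A fixed algorithm, supplied with a subroutine $h$ and a hard-coded string of $n$ bits, can be written in $|h|+n+O(\log(n+2))$ bits.

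**Definition** ([MS23]). The *disambiguation prefix length* $b(S)$ is the least positive integer $b$ for which $x_i[:b]=x_j[:b]$ implies $(x_i,y_i)=(x_j,y_j)$. Its *quenched* version $\bar b(m)$ is defined by $\log\bar b(m)=\mathbb E\log b(S)$.

We assume $\bar b(m)<\infty$, since otherwise the bounds below are vacuous. With $c\ge1$ the constant of Lemma 3.1, put
$$\varepsilon_m(h)=\frac{|h|+c\log(2m\,\bar b(m))}{m}=O\!\left(\frac{|h|+\log(m\,\bar b(m))}{m}\right).$$

**Theorem 2.1 (Agnostic).** *Let $\ell_{\mathsf{ag}}(\alpha)=1-2^{-H(\alpha)}$. For every $\mathcal D$ and $m$,*
$$\mathbb E\,L(\mathsf{MDL}(S))\le\inf_h\big(\ell_{\mathsf{ag}}(L(h))+\varepsilon_m(h)\big).$$

**Theorem 2.2 (Random Label Noise).** *Let $\ell_{\mathsf{samp}}(\alpha)=2\alpha(1-\alpha)$. Suppose that $Y=h^\star(X)\oplus Z$, where $h^\star$ is a predictor and $Z\sim\mathsf{Ber}(L^\star)$ is independent of $X$. For every $m$,*
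$$\mathbb E\,\big|L(\mathsf{MDL}(S))-\ell_{\mathsf{samp}}(L^\star)\big|\le\varepsilon_m(h^\star)+3\sqrt{L^\star\,\varepsilon_m(h^\star)}.$$

Theorem 2.1 is the first main theorem of [MS23]. Their second main theorem follows from Theorem 2.2 by moving the expectation inside the absolute value.

For $0<\alpha<1/2$ the two curves satisfy $\alpha<\ell_{\mathsf{samp}}(\alpha)<\ell_{\mathsf{ag}}(\alpha)<1/2$. The outer inequalities say that $2(1-\alpha)>1$ and $H(\alpha)<1$. The middle one is the weighted AM–GM inequality $\alpha^\alpha(1-\alpha)^{1-\alpha}<\alpha^2+(1-\alpha)^2$.

If $\bar b(m)\le2^{o(m)}$, then $\varepsilon_m(h)\to0$ for each fixed $h$, which gives the asymptotic form of the theorems.

**Corollary 2.3.** *If $\bar b(m)\le 2^{o(m)}$, then $\limsup_m\mathbb E\,L(\mathsf{MDL}(S))\le\ell_{\mathsf{ag}}(L(h))$ for every predictor $h$. If the noise is also as in Theorem 2.2, then $L(\mathsf{MDL}(S))\to2L^\star(1-L^\star)$ in mean, and hence in probability.*

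## 3 Constructing a Short Interpolator Greedily

**Overview and Intuition.** Suppose $h$ makes $k$ mistakes on $S$. A random lookup table of bias $k/m$ marks exactly these mistakes with probability at least $p=2^{-mH(k/m)}$. We therefore list tables greedily, each time taking one that handles the most outstanding patterns of mistakes. Every pattern is handled after roughly $1/p$ steps. The list can be computed from $m$, $k$ and $b(S)$, so beyond these numbers and $h$ we only need to store a position in it.

This is the greedy covering argument of Johnson, Stein and Lovász [Joh74, Ste74, Lov75]. Describing an object by its position in a cover is a familiar device in Kolmogorov complexity; see, e.g., [VV10].

**Formal Result.** The following bound is due to [MS23], who prove it by searching for a suitable seeded hash function. A related bound for computable distributions appears in [Eps22].

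**Lemma 3.1.** *There is a constant $c\ge1$ such that, for every predictor $h$ and every sample $S$ of size $m$ with $b(S)<\infty$,*
$$|\mathsf{MDL}(S)|\le mH(L_S(h))+|h|+c\log(2m\,b(S)).$$

*Proof.* Let $b=b(S)$, $k=mL_S(h)$ and $p=2^{-mH(k/m)}=(k/m)^k(1-k/m)^{m-k}$. A *table* is a function $g:\{0,1\}^b\to\{0,1\}$. It *fits* a list $((v_i,z_i))_{i=1}^m$ if $g(v_i)=z_i$ for all $i$. A *pattern* is a list with $\sum_i z_i=k$ that some table fits. There are at most $2^{m(b+1)}$ patterns.

A table with independent $\mathsf{Ber}(k/m)$ entries fits any given pattern with probability at least $p$, since a repeated $v_i$ only removes a factor from the product. By averaging, for any set of patterns some table fits at least a $p$ fraction of them.

For $t=1,2,\dots$, let $g_t$ be the table that fits the most patterns not fitted by any of $g_1,\dots,g_{t-1}$, with ties broken lexicographically. Each step removes at least a $p$ fraction of the remaining patterns, so every pattern is eventually fitted. If a pattern is first fitted at step $t$, then
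$$1\le 2^{m(b+1)}(1-p)^{t-1}\le 2^{m(b+1)-p(t-1)},$$
and hence $t\le 1+m(b+1)/p\le 3mb/p$.

By the definition of $b(S)$, the list $((x_i[:b],\,y_i\oplus h(x_i)))_{i=1}^m$ is a pattern. Let $g_t$ be the first table that fits it. Then
$$x\mapsto h(x)\oplus g_t(x[:b])$$
interpolates $S$. A fixed algorithm computes this map from $h$ and the integers $m,k,b,t$. Hard-coding the integers takes $\log(1/p)+O(\log(2mb))$ bits, and $\log(1/p)=mH(L_S(h))$. ∎

Taking expectations gives, for every predictor $h$,
$$\frac{\mathbb E\,|\mathsf{MDL}(S)|}{m}\le \mathbb E\,H(L_S(h))+\varepsilon_m(h).\tag{3.1}$$

## 4 Generalization

Both theorems come from the Occam bound [BEHW87, McA99], which we state in expectation. The examples need not be identically distributed, so the bound can be applied after conditioning.

**Lemma 4.1 (Occam).** *Let $S$ be a random sample with an arbitrary distribution. For each fixed program $u$, let $P(u)=\Pr[u\text{ interpolates }S]$. If $U=A(S)$ interpolates $S$ almost surely and $\mathbb E|U|<\infty$, then*
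$$\mathbb E\log\frac1{P(U)}\le\mathbb E\,|U|.$$

*Proof.* Since $U$ interpolates, $\Pr[U=u]\le P(u)$ for every $u$. In particular, $P(U)>0$ almost surely. By Jensen's and Kraft's inequalities,
$$\mathbb E\log\frac{2^{-|U|}}{P(U)}\le\log\sum_{u:\,P(u)>0}\Pr[U=u]\,\frac{2^{-|u|}}{P(u)}\le\log\sum_u2^{-|u|}\le0.\qquad∎$$

From now on $U=\mathsf{MDL}(S)$. Its expected length is finite by (3.1).

**Agnostic Case and Proof of Theorem 2.1.** For an i.i.d. sample, $P(u)=(1-L(u))^m$. So for any predictor $h$,
$$1-\mathbb E L(U)\;\ge\;2^{\mathbb E\log(1-L(U))}\;\ge\;2^{-\mathbb E|U|/m}\;\ge\;2^{-H(L(h))-\varepsilon_m(h)}\;\ge\;2^{-H(L(h))}-\varepsilon_m(h).$$
The first step is Jensen's inequality and the second is Lemma 4.1. The third is (3.1) together with the concavity of $H$. The last uses $2^{-\varepsilon}\ge1-\varepsilon$ for $\varepsilon\ge0$. ∎

**Random Label Noise and Proof of Theorem 2.2.** Write $\varepsilon=\varepsilon_m(h^\star)$. Let $z_i=y_i\oplus h^\star(x_i)$ be the noise bits and $a=L_S(h^\star)$ their average, so that $\mathbb E a=L^\star$. For a predictor $u$, let $q(u)=\Pr[u(X)\ne h^\star(X)]$. Our aim is to bound
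$$d=\sqrt{q(U)}-\sqrt a.$$

Condition on $z=(z_1,\dots,z_m)$. The instances remain i.i.d. with their original distribution, and $u$ interpolates exactly when $u(x_i)\oplus h^\star(x_i)=z_i$ for all $i$. Its conditional probability of interpolating is therefore
$$P_z(u)=\big(q(u)^a\,(1-q(u))^{1-a}\big)^m.$$

For $0<a<1$ and $0\le q\le1$, applying $s\le e^{s-1}$ to each of the two bases below gives
$$2^{H(a)}q^a(1-q)^{1-a}=\Big(\sqrt{\tfrac qa}\Big)^{2a}\Big(\tfrac{1-q}{1-a}\Big)^{1-a}\le e^{(2\sqrt{aq}-2a)+(a-q)}=e^{-(\sqrt q-\sqrt a)^2}.\tag{4.1}$$
The inequality between the two ends also holds for $a=0$, because $1-q\le e^{-q}$, and for $a=1$, because $q\le e^{2\sqrt q-2}\le e^{-(\sqrt q-1)^2}$. Thus $\log(1/P_z(U))\ge m(H(a)+d^2)$.

Apply Lemma 4.1 conditionally on each $z$ of positive probability, average over $z$, and use (3.1):
$$\mathbb E H(a)+\mathbb E\,d^2\;\le\;\frac{\mathbb E|U|}{m}\;\le\;\mathbb E H(a)+\varepsilon.\tag{4.2}$$
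The entropies cancel, leaving $\mathbb E\,d^2\le\varepsilon$.

It remains to pass from $d$ to the error. The noise on a test example is independent of its instance, so $L(u)=L^\star+(1-2L^\star)q(u)$. At $q(u)=L^\star$ this equals $\ell_{\mathsf{samp}}(L^\star)$. Since $q(U)=(\sqrt a+d)^2$,
$$|L(U)-\ell_{\mathsf{samp}}(L^\star)|\le|q(U)-L^\star|\le d^2+2|d|\sqrt a+|a-L^\star|.\tag{4.3}$$
By Cauchy–Schwarz,
$$\mathbb E\big[|d|\sqrt a\big]\le\sqrt{L^\star\varepsilon}\qquad\text{and}\qquad\mathbb E|a-L^\star|\le\sqrt{\operatorname{Var}a}\le\sqrt{L^\star/m}\le\sqrt{L^\star\varepsilon}.$$
So the right side of (4.3) has expectation at most $\varepsilon+3\sqrt{L^\star\varepsilon}$. ∎

## 5 Tightness and Discussion

**Tightness of the Length Bound.** The left inequality in (4.2) holds for every interpolating rule. Under random label noise, no such rule can therefore improve on (3.1) by more than $\varepsilon_m(h^\star)$. The same inequality explains why $\mathsf{MDL}$ does not overfit benignly. A rule with $q(U)=0$ has $d^2=a$, so it must spend on average at least $mL^\star$ bits beyond the entropy term.

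**Comparison with the Earlier Proof.** The main saving is in Theorem 2.2. Once the noise is fixed, the probability of interpolating has a closed form, and one lemma serves both theorems. This removes the need for mutual information, its superadditivity and chain rule, the variational bound and its two proposal distributions, and the refined Pinsker inequality. The change in Section 3 is smaller. One greedy procedure replaces both the existence proof for a seeded hash function and the search over all such functions, and repeated examples need no separate lemma.

The individual tools are classical. Inequality (4.1) is a form of the standard comparison between Kullback–Leibler divergence and Hellinger distance. Combining Kraft's inequality with Hellinger estimates goes back to the analysis of MDL density estimation [BC91]. Conditioning on labels is a usual way to bound class-wise errors [SN05]. For the agnostic case, [MS23] already note that a union bound gives a high probability form of their generalization lemma. What we add is that the Occam bound, conditioned on the noise, also gives the sharp two-sided result.

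**Programs That May Not Halt.** Both bounds hold unchanged if $\mathsf{MDL}$ may return a program that gives no answer on some instances outside the sample, and each such failure counts as an error. The proof of Theorem 2.1 is the same. For Theorem 2.2, let $q(u)=\Pr[u(X)=1\oplus h^\star(X)]$ and let $r(u)$ be the probability of no answer. Replacing $1-q$ by $1-q-r$ in (4.1) adds $-r$ to the final exponent, so (4.2) gives $\mathbb E[d^2+r(U)]\le\varepsilon$. The formula for $L(u)$ gains the term $(1-L^\star)r(u)$. The final bound in (4.3) therefore holds with $d^2+r(U)$ in place of $d^2$.

**Summary.** Greedy covering shows that interpolation costs little more than the entropy of the mistakes of a reference predictor. Occam's razor turns this length bound into the agnostic guarantee. Applied conditionally on the noise, it forces the shortest interpolator to disagree with the clean predictor at close to the noise rate.
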